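\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\begin{document}

\title{Exact Constrained $\mathcal H_\infty$ Control Under a Disturbance Energy Forecast Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Kolmanovsky and Chen gave data-based linear matrix inequalities (LMIs) that are sufficient for stability, $\mathcal H_\infty$ attenuation and constraint satisfaction under a forecast of the total disturbance energy. We prove that no algorithmic test is both necessary and sufficient. This holds for noise-free data from nilpotent plants with 77 states and 6 inputs that start at rest and are constrained to an asymmetric box with the origin in its interior. It is undecidable whether a fixed attenuation level is achievable or every causal controller violates a constraint. Even for noisy data alone, no finite system of polynomial matrix inequalities with rational coefficients is exact. Conversely, if the performance output weights all states and inputs, a finite test is exact up to a margin that vanishes as its horizon grows and the data error shrinks.
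\end{abstract}

\section{Introduction}

A controller that must respect time-domain constraints may have to give up disturbance attenuation when a large disturbance is expected. Moving-horizon $\mathcal H_\infty$ control makes this trade online \cite{CS}. Li, Kolmanovsky and Chen \cite{LKC} developed a data-driven version. It uses noisy trajectory data in place of a model, together with a forecast of the disturbance energy still to come. If their LMI problem is initially feasible and the forecasts are consistent, it remains feasible and the constraints hold at all times.

Their condition is only sufficient. The matrix S-lemma behind it is lossless \cite{vW}, but the restriction to linear gains and ellipsoids is not. One may therefore hope that a richer certificate would say exactly which forecasts can be tolerated, and at which attenuation level. The setting looks favorable: the plant is linear, the constraints are convex, and the closed loop returns to an equilibrium inside the constraint set. We show that no exact test exists.

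We briefly review what is known. Finite-horizon constrained $\mathcal H_\infty$ problems are characterized, under restrictions, in \cite{Mayne}. For set-bounded disturbances there are approximations of controlled invariant sets \cite{RT} and sufficient conditions for infeasibility \cite{TMI}. Checking control invariance of a given polytope is coNP-complete \cite{VH}. Algebraic and topological obstructions to LMI formulations are studied in \cite{Obs}. Stability is undecidable for saturated linear systems \cite{BBKT} and, as L\"ofberg recently showed, for linear model predictive control \cite{Lof}. Both results concern a given closed loop, and neither addresses whether some other controller would succeed. Boundedness of matrix products is undecidable \cite{BT}, but there the plant itself switches. The closest synthesis result is due to Fijalkow et al.\ \cite{FOPSW}. They prove that reachability in linear time-invariant systems is undecidable for nonconvex input sets. For convex polytopes they obtain a reduction from the Positivity Problem for linear recurrences. We know of no published undecidability result on the existence of a controller for a linear time-invariant plant whose constraint set is a convex neighborhood of the origin.

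The contributions are the following.
\begin{enumerate}
\item For noise-free data and asymmetric box constraints, we prove that it is undecidable whether the objectives of \cite{LKC} can be met. At a given forecast, the optimal attenuation level cannot be computed within any factor.
\item We deduce that no finite system of LMIs or polynomial matrix inequalities with rational coefficients is exact, even if it only has to handle noisy data satisfying the hypotheses of \cite{LKC}.
\item For performance outputs that weight all states and inputs, we give a terminating test and a moving-horizon controller that are optimal up to an explicit margin in the forecast and the attenuation level.
\end{enumerate}

Section 2 states the problem and the tools. Section 3 proves the negative results and Section 4 the positive one. Section 5 gives an example, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $e_i$ is a standard basis vector. For a signal $v$ we write $\|v\|_t=(\sum_{i=0}^{t-1}\|v(i)\|^2)^{1/2}$. Vector inequalities are entrywise. Quaternions are identified with $\mathbb R^4$, real part first.

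\section{Problem Statement and Preliminaries}

We use the system of \cite{LKC}, started at rest:
\[
\begin{aligned}
x(t+1)&=A_{\rm o}x(t)+B_{\rm o}u(t)+w(t),\qquad x(0)=0,\\
y_1(t)&=C_1x(t)+D_1u(t),\qquad y_2(t)=C_2x(t)+D_2u(t),
\end{aligned}\tag{1}
\]
with $x,w\in\mathbb R^n$ and $u\in\mathbb R^m$. The objectives are $x(t)\to0$ and, for all $t\ge0$,
\[
y_2(t)\le y_{2,\max},\tag{2}
\]
\[
\|y_1\|_{t+1}\le\gamma\|w\|_{t+1}.\tag{3}
\]
The plant is known through matrices $X$, $U$, $X^+$ of recorded states, inputs and successor states.

{\bf Assumption 1 \cite{LKC}.} For known $\Phi_{11}$, $\Phi_{12}$ and $\Phi_{22}\prec0$, the inequality
\[
\Phi_{11}+\Phi_{12}W^\top+W\Phi_{12}^\top+W\Phi_{22}W^\top\succeq0,\qquad W=X^+-AX-BU,\tag{4}
\]
holds at $(A,B)=(A_{\rm o},B_{\rm o})$.

Let $\Sigma$ be the set of all $(A,B)$ satisfying (4). We call the data \emph{strict} if (4) is positive definite for some $(A,B)$, as required in Theorems 1 and 2 of \cite{LKC}. For $\delta\ge0$, let $\mathcal D_\delta$ denote the data
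\[
\begin{bmatrix}X\\U\end{bmatrix}=I,\quad X^+=[A_{\rm o}\ B_{\rm o}],\quad \Phi_{11}=\delta^2I,\quad\Phi_{12}=0,\quad\Phi_{22}=-I.
\]
For these data, $\Sigma$ is the ball of radius $\delta$ around $[A_{\rm o}\ B_{\rm o}]$. They are noise-free if $\delta=0$ and strict if $\delta>0$.

A \emph{forecast sequence} with initial value $\sigma$ satisfies $\sigma_0=\sigma$ and $0\le\sigma_{t+1}\le\sigma_t-\|w(t)\|^2$. These are the conditions on the forecasts in Theorem 2(b),(e) of \cite{LKC}. A \emph{controller} is any rule that determines $u(t)$ from the data, $x(0),\dots,x(t)$ and $\sigma_0,\dots,\sigma_t$.

The pair $(\sigma,\gamma)$ is \emph{achievable} if one controller meets all three objectives for every plant in $\Sigma$, every disturbance of energy at most $\sigma$, and every forecast sequence with initial value $\sigma$. We call $\sigma$ \emph{tolerable} if this can be done for (2) alone.

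We use two published results. First, the truth of a first-order sentence about the real numbers, built from polynomial inequalities with rational coefficients, is decidable \cite{Tarski}. Second, the Post correspondence problem (PCP) with five pairs is undecidable \cite{Neary}. An instance consists of pairs $(a_j,b_j)$, $j=1,\dots,5$, of words over $\{0,1\}$. A \emph{solution} is a sequence $j_1,\dots,j_k$, $k\ge1$, with $a_{j_1}\cdots a_{j_k}=b_{j_1}\cdots b_{j_k}$. The question is whether a solution exists.

Encoding the PCP by rotations is a known device \cite{BJKP,BP}, and the freeness behind it is classical \cite{Sw}. We include the version we need. Let $\varphi$ be the homomorphism from words to unit quaternions with $\varphi(0)=(3+4\mathbf i)/5$ and $\varphi(1)=(3+4\mathbf j)/5$. Define rational orthogonal matrices $O_j$ by
\[
O_jq=\varphi(a_j)^{-1}q\,\varphi(b_j).
\]
Put $\lambda=5^{-L}$, where $L$ is the largest of $13$ and the five total lengths $|a_j|+|b_j|$.

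{\bf Lemma 1.} Let $k\ge1$ and $q=O_{j_k}\cdots O_{j_1}1$. If $j_1,\dots,j_k$ is a solution, then $q=1$. Otherwise $\operatorname{Re}q\le1-\lambda^k$.

{\bf Proof.} We have $q=\varphi(a_{j_1}\cdots a_{j_k})^{-1}\varphi(b_{j_1}\cdots b_{j_k})$, which gives the first claim. If the two words differ, cancel their longest common prefix. Then $5^rq$ is a product of $r\ge1$ factors from $\{3\pm4\mathbf i,\,3\pm4\mathbf j\}$, and no factor is adjacent to its conjugate.

Modulo 5, the integer quaternions form the algebra of $2\times2$ matrices over $\mathbb F_5$, and the squared norm becomes the determinant. Each factor therefore has rank one. Two adjacent factors have a product with real part $-7$ or $9$, which is nonzero modulo 5. A product of rank-one matrices vanishes only if some adjacent pair has zero product. Hence $5^rq$ is nonzero modulo 5, so $q\ne1$ and $\operatorname{Re}q<1$. Finally, both $\operatorname{Re}q$ and $1$ are integer multiples of $\lambda^k$. $\blacksquare$

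\section{Undecidability of Constrained $\mathcal H_\infty$ Control}

The construction uses two effects of an energy budget. First, consider a state with $h(t+1)=f(t)+w_h(t)$ and limit $h\le1$. All the unspent energy $\rho(t)^2$ may arrive at once, so a safe controller must keep $f(t)\le1-\rho(t)$. When $\sigma=1$, this restricts the controller arbitrarily close to the origin. Second, the cheapest way to raise the largest of several coordinates is to excite just one of them. A worst-case disturbance thus selects one index per step and spells out a candidate solution of the PCP.

Fix a PCP instance. We give each pair a second index by setting $(a_{j+5},b_{j+5})=(a_j,b_j)$ and $O_{j+5}=O_j$. Let $\beta=10^6$ and $z_k=\lambda^k/4$. For $j=1,\dots,10$ define
\[
T_j=\operatorname{diag}(\lambda,\lambda^2,\lambda O_j),\qquad
F_j=\begin{bmatrix}I_6\\ e_j\ell_j^\top\end{bmatrix}T_j\in\mathbb R^{16\times6},\qquad
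\ell_j^\top=\begin{cases}(\beta,-1,0,0,0,0),&j\le5,\\(\beta-1,0,1,0,0,0),&j>5.\end{cases}
\]
Then $\|F_j\|\le\lambda(\beta+1)<10^{-3}$. Let $\xi_0=(z_0,z_0^2,z_0,0,0,0)^\top$, and let $\Xi_k$ be the set of all vectors $T_{j_k}\cdots T_{j_1}\xi_0$. Each element of $\Xi_k$ has the form $(z_k,z_k^2,z_kq)$ with $\|q\|=1$. Set
\[
\Pi_k=2+z_k^2+(\beta-z_k)^2,\qquad \omega_k=z_k\sqrt{\Pi_k}.
\]
Consider $p=F_{j_k}T_{j_{k-1}}\cdots T_{j_1}\xi_0$. If $j_k>5$, then $\|p\|^2=z_k^2\,(2+z_k^2+(\beta-1+\operatorname{Re}q)^2)$, with $q$ as in Lemma 1. That lemma and the definition of $\Pi_k$ give
\[
\begin{cases}
\|p\|=\omega_k&\text{if }j_k\le5,\\
\|p\|>\omega_k&\text{if }j_k>5\text{ and }j_1,\dots,j_k\text{ is a solution},\\
\|p\|<\omega_k&\text{otherwise.}
\end{cases}\tag{5}
\]

The following constants will make the critical forecast exactly $1$:
\[
\tau_k^\pm=\frac{\Pi_k}{2000}\pm500z_k^2>0,\qquad R_k=1000\sum_{i>k}z_i^2,
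\]
\[
\kappa=\Big(1000(1-\lambda),\ -500(1+\lambda^2)-\frac{1-\lambda^2}{1000},\ 0,0,0,0\Big)^\top.
\]
Direct expansion shows that, for every $k\ge0$ and $\xi\in\Xi_k$,
\[
(\tau_k^+)^2=(\tau_k^-)^2+\omega_k^2,\qquad
\tau_{k+1}^+-\tau_{k+1}^-=R_k-R_{k+1},\qquad
\tau_{k+1}^-=\tau_k^++\kappa^\top\xi.\tag{6}
\]

We also need the basis
\[
g_1=(1,0,-1,-1,-1,-1)^\top,\qquad g_2=g_1+e_2,\qquad g_i=g_1+8e_i\quad(i=3,\dots,6).
\]
We have $\|g_i\|\le8$, $\kappa^\top g_i\ge499$ and $\|\kappa\|\le1120$. Every $\xi\in\Xi_k$ can be written as
\[
\xi=\sum_{i=1}^6\alpha_ig_i,\qquad\alpha_i\ge0,\qquad\sum_{i=1}^6\alpha_i=z_k.\tag{7}
\]
Indeed, $\alpha_2=z_k^2\le z_k/4$ and $\alpha_{i+2}=z_k(1+q_i)/8$ for $i=1,\dots,4$. The last four coefficients sum to at most $3z_k/4$, so $\alpha_1\ge0$.

The plant has input $u\in\mathbb R^6$ and state $x=(\chi,h)\in\mathbb R^{16}\times\mathbb R^{61}$, where $\chi=(\chi_c,\chi_b)\in\mathbb R^6\times\mathbb R^{10}$:
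\[
\begin{aligned}
\chi(t+1)&=(u(t),0)+w_\chi(t),\\
h_{ij}(t+1)&=\frac{\chi(t)^\top F_jg_i-u(t)^\top g_i}{\kappa^\top g_i}+w_{ij}(t),\qquad 1\le i\le6,\ \ 1\le j\le10,\\
h_0(t+1)&=\xi_0^\top u(t)/\tau_0^++w_0(t).
\end{aligned}\tag{8}
\]
The performance output is $y_1=(x,u)$. The constraints are
\[
h_{ij}\le1,\qquad h_0\le1+R_0/\tau_0^+,\qquad\text{all entries of $x$ and $u$ lie in }[-10^4,10^4].\tag{9}
\]
All coefficients are rational and computable from the instance. Since $A_{\rm o}^2=0$, the plant is stabilizable and detectable. The set (9) is a box with the origin in its interior.

{\bf Lemma 2.} Suppose the instance has a solution. Then there is $\bar\sigma<1$ such that no $\sigma>\bar\sigma$ is tolerable for (8)--(9), even if the plant is known.

{\bf Proof.} Let $j_1,\dots,j_{k_*}$ be a solution, written with $j_{k_*}>5$ and all earlier indices at most $5$. Put $j_k=1$ for $k>k_*$, and let $\xi_k=T_{j_k}\xi_{k-1}$ and $p_k=F_{j_k}\xi_{k-1}$. Define
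\[
\theta_0^+=\tau_0^+,\qquad\theta_k^-=\theta_{k-1}^++\kappa^\top\xi_{k-1},\qquad
\theta_k^+=\sqrt{(\theta_k^-)^2+\|p_k\|^2},\qquad M_k=\tau_k^++R_k.
\]
By (6), $M_k=M_{k-1}+\kappa^\top\xi_{k-1}$.

Suppose a controller tolerates $\sigma$. Give it the forecasts $\sigma_t=\rho(t)^2$, where $\rho(t)=(\sigma-\|w\|_t^2)^{1/2}$. Then $u(t)$ depends only on past disturbances, and any $w(t)$ with $\|w(t)\|\le\rho(t)$ may follow. In particular, $w_{ij}(t)=\rho(t)$ may follow. Hence, after every admissible history,
\[
\chi(t)^\top F_jg_i-u(t)^\top g_i\le\kappa^\top g_i\,(1-\rho(t))\qquad\text{for all }i,j.\tag{10}
\]
We claim that, after every admissible history, also
\[
\xi_k^\top u(t)+\theta_k^+\rho(t)\le M_k\qquad(k\ge0),\tag{11}
\]
\[
p_k^\top\chi(t)+\theta_k^-\rho(t)\le M_k\qquad(k\ge1).\tag{12}
\]
For $k=0$, (11) follows from the choice $w_0(t)=\rho(t)$. Assume (11) for $k-1$. Sum the inequalities (10) for $j=j_k$ with the weights (7) of $\xi_{k-1}$, and add (11). This gives (12) for $k$.

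Next, extend any history by $w_\chi(t)=\rho(t)p_k/\theta_k^+$, with all other entries of $w(t)$ zero. Then $\rho(t+1)=\rho(t)\theta_k^-/\theta_k^+$. The first six entries of $p_k$ form $\xi_k$, so (12) at time $t+1$ reads
\[
\xi_k^\top u(t)+\rho(t)\,\frac{\|p_k\|^2+(\theta_k^-)^2}{\theta_k^+}\le M_k.
\]
This is (11) for $k$, and the claim follows by induction.

At $t=0$, (12) gives $\sqrt\sigma\le M_k/\theta_k^-$ for all $k\ge1$. It remains to find $k$ with $\theta_k^->M_k$. Let $E_k=\theta_k^+-\tau_k^+$, so that $E_0=0$ and $\theta_k^-=\tau_k^-+E_{k-1}$. The Cauchy--Schwarz inequality gives $\theta_k^+\tau_k^+\ge\theta_k^-\tau_k^-+\|p_k\|\omega_k$. By (6), this is
\[
E_k\tau_k^+\ge E_{k-1}\tau_k^-+(\|p_k\|-\omega_k)\,\omega_k.
\]
By (5), the last term is positive at $k=k_*$ and zero otherwise. Hence, for $k\ge k_*$,
\[
E_k\ge E_{k_*}\prod_{i>k_*}\frac{\tau_i^-}{\tau_i^+}>0.
\]
The infinite product is positive because $1-\tau_i^-/\tau_i^+=1000z_i^2/\tau_i^+$ is summable. Since $R_k\to0$, we obtain $\theta_{k+1}^--M_{k+1}=E_k-R_k>0$ for large $k$. $\blacksquare$

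For the converse we use an explicit controller. It recovers past disturbances from (8) and keeps one scalar $\nu$ in memory:
\[
\nu(0)=0,\qquad\nu(t+1)=\min\Big\{\sqrt{\nu(t)^2+\|w(t)\|^2},\ \ \tfrac12\nu(t)+\|w(t)\|\Big\}.\tag{13}
\]
With $s(t)=1-\sqrt{1-\nu(t)^2}$, it applies
\[
u(t)=\tilde u(t)-s(t)\kappa,\qquad\text{where}\quad g_i^\top\tilde u(t)=\max_j\ \chi(t)^\top F_jg_i,\quad i=1,\dots,6.\tag{14}
\]

{\bf Lemma 3.} Suppose the instance has no solution and $w$ has energy at most $1$. Then the closed loop (8), (13), (14) satisfies (9) and $\|y_1\|_{t+1}\le8000\|w\|_t$ for all $t$.

{\bf Proof.} By (13), $\nu(t)\le\|w\|_t\le1$. Thus $s(t)$ is defined, $0\le s(t)\le\nu(t)$, and
\[
\|w(t)\|\le\sqrt{1-\nu(t)^2}=1-s(t).\tag{15}
\]

\emph{Step 1: the gain.} We show by induction on $t$ that
\[
\|\chi_b(t)\|\le\nu(t),\qquad\|\chi(t)\|\le2401\,\nu(t),\qquad\|u(t)\|\le1200\,\nu(t).\tag{16}
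\]
All terms vanish at $t=0$. Since $\nu(t+1)\ge\max\{\nu(t)/2,\|w(t)\|\}$, the third bound at time $t$ gives the first two at time $t+1$.

The second bound gives the third at the same time. To see this, note that if $|g_i^\top\tilde u|\le\mu$ for all $i$, then the first two entries of $\tilde u$ have modulus at most $2\mu$ and the others at most $\mu/4$. Hence $\|\tilde u\|\le3\mu$. We may take $\mu=0.008\|\chi\|$, so $\|u\|\le0.024\cdot2401\,\nu+1120\,s\le1200\,\nu$.

By (8) and (16), each entry of $h(t+1)$ differs from its disturbance by at most $20\nu(t)$. The vector of these 61 differences has norm at most $160\nu(t)$. The second term in (13) gives $\|\nu\|_{t+1}\le2\|w\|_t$. Therefore
\[
\|y_1\|_{t+1}\le\big(2(2401+1200+160)+1\big)\|w\|_t\le8000\|w\|_t.
\]
This also gives the bounds $\pm10^4$ in (9).

\emph{Step 2: the limits on $h_{ij}$.} By (8), (14) and (15), $h_{ij}(t+1)\le s(t)+\|w(t)\|\le1$.

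\emph{Step 3: the limit on $h_0$.} We prove that, for all $t$, $k\ge0$, $\xi\in\Xi_k$ and $j$,
\[
\chi(t)^\top F_j\xi\le\tau_{k+1}^-s(t)+R_k,\tag{17}
\]
\[
\xi^\top u(t)\le\tau_k^+s(t)+R_k.\tag{18}
\]
This suffices, because (18) for $k=0$ and (15) give $h_0(t+1)\le1+R_0/\tau_0^+$.

Since $\nu^2+(1-s)^2=1$, Cauchy--Schwarz and (6) give $\omega_{k+1}\nu+\tau_{k+1}^-(1-s)\le\tau_{k+1}^+$. Hence, at all times,
\[
\omega_{k+1}\nu(t)\le\tau_{k+1}^-s(t)+R_k.\tag{19}
\]
Inequality (17) holds at $t=0$. The induction consists of two implications.

\emph{(17) at time $t$ implies (18) at time $t$.} We omit the argument $t$. By (6) and (14), we must show that $\xi^\top\tilde u\le\tau_{k+1}^-s+R_k$. Let $\hat\jmath$ index a largest entry of $\chi_b$. If $\hat\jmath$ attains all six maxima in (14), then $\xi^\top\tilde u=\chi^\top F_{\hat\jmath}\,\xi$, and (17) applies.

Suppose it does not. We have $e_1^\top T_jg_i=\lambda$, $\|T_jg_i\|\le8\lambda$ and $\|\ell_j-\beta e_1\|\le\sqrt2$. With (16), this gives, for all $i$ and $j$,
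\[
|\chi^\top F_jg_i-\lambda\beta\chi_{b,j}|\le8\lambda(2401+\sqrt2)\,\nu\le0.02\,\lambda\beta\nu.
\]
So some $j\ne\hat\jmath$ has $\chi_{b,j}\ge\chi_{b,\hat\jmath}-0.04\nu$. As $\|\chi_b\|\le\nu$,
\[
\chi_{b,\hat\jmath}\le\tfrac12(\chi_{b,j}+\chi_{b,\hat\jmath})+0.02\nu\le(1/\sqrt2+0.02)\,\nu.
\]
Every maximum in (14) is then at most $(1/\sqrt2+0.04)\lambda\beta\nu\le\frac34\lambda\beta\nu$. By (7), $\xi^\top\tilde u\le\frac34\beta z_{k+1}\nu\le\omega_{k+1}\nu$, and (19) applies.

\emph{(18) at time $t$ implies (17) at time $t+1$.} Let $\xi'=T_j\xi\in\Xi_{k+1}$. The instance has no solution, so (5) gives $\|F_j\xi\|\le\omega_{k+1}$. Thus
\[
\chi(t+1)^\top F_j\xi\le\xi'^\top u(t)+\omega_{k+1}\|w(t)\|.\tag{20}
\]
If the first term attains the minimum in (13), then $(1-s(t))^2=(1-s(t+1))^2+\|w(t)\|^2$. Cauchy--Schwarz gives
\[
\omega_{k+1}\|w(t)\|\le\tau_{k+1}^+(1-s(t))-\tau_{k+1}^-(1-s(t+1)).
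\]
Add (18) for $\xi'$ and use (6). The right side of (20) is then at most $\tau_{k+1}^-s(t+1)+R_k$.

If the second term attains the minimum, we use $\|\xi'\|\le2z_{k+1}$ and (16) to get $\xi'^\top u(t)\le2400z_{k+1}\nu(t)\le\omega_{k+1}\nu(t)/2$. The right side of (20) is then at most $\omega_{k+1}\nu(t+1)$, and (19) applies. $\blacksquare$

We can now state the main result.

{\bf Theorem 1.} From a PCP instance with five pairs one can compute a rational system (1) with $n=77$, $m=6$, $A_{\rm o}^2=0$ and $y_1=(x,u)$, whose constraints (2) form a box with the origin in its interior, such that:
\begin{enumerate}
\item[(i)] If the instance has no solution, then $(\sigma,10^4)$ is achievable from the data $\mathcal D_\delta$ whenever $0\le\delta\le1/40000$ and $\sigma\le(1-8000\delta)^2$;
\item[(ii)] If the instance has a solution, then there is $\bar\sigma<1$ such that no $\sigma>\bar\sigma$ is tolerable from any data satisfying Assumption 1.
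\end{enumerate}
In particular, for the noise-free data $\mathcal D_0$ it is undecidable whether $(1,10^4)$ is achievable or $\sigma=1$ is not even tolerable.

{\bf Proof.} Take the system (8)--(9). Part (ii) is Lemma 2. For (i), run the controller (13)--(14) with $w(t)$ replaced by
\[
d(t)=x(t+1)-A_{\rm o}x(t)-B_{\rm o}u(t),
\]
where $[A_{\rm o}\ B_{\rm o}]=X^+$ is read from the data. For a plant in $\Sigma$ we have $d(t)=w(t)+\Delta y_1(t)$ with $\|\Delta\|\le\delta$. If $\|d\|_t\le1$, then Lemma 3 applies up to time $t$ and gives $\|d\|_{t+1}\le\|w\|_{t+1}+8000\delta\|d\|_t$. By induction,
\[
\|d\|_t\le\frac{\|w\|_t}{1-8000\delta}\le1\qquad\text{for all }t.
\]
Hence (2) holds, and (3) holds with $8000/(1-8000\delta)\le10^4$. The state is square summable, so it tends to zero. $\blacksquare$

By a \emph{polynomial condition} we mean a first-order formula over the reals, with rational coefficients, in $\sigma$, $\gamma$ and the entries of the data, output and constraint matrices. The formula may depend on the dimensions. Feasibility of finitely many linear, bilinear or polynomial matrix inequalities, with any number of decision variables and tuning parameters, is such a condition. Feasibility of problem (20) of \cite{LKC} is an example.

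{\bf Corollary 1.} The following hold already for $n=77$ and $m=6$.
\begin{enumerate}
\item[(i)] No algorithm computes, from noise-free data and a forecast $\sigma$, the infimal achievable $\gamma\in[0,\infty]$ within any finite factor.
\item[(ii)] Suppose an algorithm, not necessarily terminating, certifies only tolerable forecasts. Then it fails to certify $\sigma=1$ from $\mathcal D_0$ for infinitely many instances in which $(1,10^4)$ is achievable.
\item[(iii)] No polynomial condition has both of the following properties on strict data: it implies that $(\sigma,\gamma)$ is achievable, and it holds whenever $(\sigma',\gamma)$ is achievable for some $\sigma'>\sigma$.
\end{enumerate}

{\bf Proof.} (i) For $\mathcal D_0$ and $\sigma=1$, the infimum is infinite if the instance has a solution and at most $10^4$ otherwise.

(ii) Suppose there were only finitely many failures. Store them in a table. For any other instance, run the algorithm in parallel with a search for a solution. Exactly one of the two succeeds, so this would decide the PCP.

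(iii) Suppose $\Psi$ were such a condition. By Theorem 1, the sentence
\[
\forall\sigma\in(0,1)\ \ \exists\delta>0:\quad\Psi(\mathcal D_\delta,\sigma,10^4)
\]
is true exactly when the instance has no solution. Its truth is decidable by \cite{Tarski}, which is a contradiction. $\blacksquare$

{\bf Remark 1.} Part (ii) covers computable hierarchies, such as searches over longer horizons, more ellipsoids or storage functions of higher degree. No such hierarchy succeeds at a finite level on every achievable instance. Part (iii) shows that the obstruction for LMIs is not a matter of strict versus nonstrict inequalities. Every sufficient polynomial condition misses a whole interval of achievable forecasts for some strict data.

{\bf Remark 2.} These results concern exactness. They do not say that the design of \cite{LKC} performs poorly on (8), where $u=0$ already tolerates $\sigma=1-10^{-9}$. The next section shows that, for such outputs and data, undecidability cannot survive a fixed relative margin in $\sigma$ and $\gamma$.

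\section{Moving-Horizon Control With a Margin}

Fix a model $(A,B)$, numbers $\sigma,\gamma>0$ and a horizon $N\ge1$. Consider $x(t+1)=Ax(t)+Bu(t)+d(t)$ with $x(0)=0$. An \emph{$N$-step policy} chooses $u(t)$ from $d(0),\dots,d(t-1)$ so that, for $t=0,\dots,N+1$,
\[
\|d\|_t^2\le\sigma\quad\Longrightarrow\quad y_2(t)\le y_{2,\max}\ \text{ and }\ \|y_1\|_{t+1}\le\gamma\|d\|_t.\tag{21}
\]
The existence of such a policy is a first-order sentence with prefix $\exists u(0)\,\forall d(0)\,\exists u(1)\cdots$. For rational problem data it is therefore decidable.

We turn a policy into a controller by starting a new copy of it at every step and averaging the last $N$ copies. Averaging staggered finite-horizon controllers is an idea from online optimization \cite{LLWA}. Feeding the truncation error back as a disturbance is familiar from system level synthesis \cite{MWA}.

{\bf Theorem 2.} Suppose
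\begin{enumerate}
\item[(a)] $\|(x,u)\|\le c\,\|C_1x+D_1u\|$ for all $x$ and $u$;
\item[(b)] $(A,B)\in\Sigma$, and every plant in $\Sigma$ is within distance $\delta$ of $[A\ B]$;
\item[(c)] $\varepsilon=c\gamma\,(\delta+N^{-1/2})<1$.
\end{enumerate}
Then:
\begin{enumerate}
\item[(i)] If there is no $N$-step policy, $(\sigma,\gamma)$ is not achievable;
\item[(ii)] If there is one, $\big((1-\varepsilon)^2\sigma,\ \gamma/(1-\varepsilon)\big)$ is achievable.
\end{enumerate}

{\bf Proof.} (i) Suppose a controller achieves $(\sigma,\gamma)$. Apply it to $(A,B)$ with the forecasts $\sigma_t=\sigma-\|d\|_t^2$. Its input depends only on past disturbances. Taking $d(i)=0$ for $i\ge t$ in (2) and (3) gives (21).

(ii) We define a signal $d$ recursively, with $d(t)=0$ for $t<0$. For each integer $k$, let $(x_k,u_k)$ be the model trajectory that starts from rest at time $k$, is driven by $d$, and follows the policy. By (a) and (21), $(x_k(t),u_k(t))=0$ if $d$ vanishes on $[k,t)$. In particular, this holds at $t=k$. Set
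\[
u(t)=\frac1N\sum_{k=t-N}^{t-1}u_k(t),\qquad\zeta(t)=Ax_{t-N}(t)+Bu_{t-N}(t).
\]
After measuring $x(t+1)$, set
\[
d(t)=x(t+1)-Ax(t)-Bu(t)+\zeta(t)/N.
\]
The average $\hat x(t)=\frac1N\sum_{k=t-N}^{t-1}x_k(t)$ satisfies $\hat x(0)=0$ and
\[
\hat x(t+1)=A\hat x(t)+Bu(t)+d(t)-\zeta(t)/N.
\]
Hence $\hat x=x$. For a plant in $\Sigma$, we also have $d(t)=w(t)+\Delta\,(x(t),u(t))+\zeta(t)/N$ for a matrix $\Delta$ with $\|\Delta\|\le\delta$.

Let $w$ have energy at most $(1-\varepsilon)^2\sigma$. We show by induction that $\|d\|_t\le\|w\|_t/(1-\varepsilon)$. This is trivial at $t=0$. If it holds at $t$, then $\|d\|_t^2\le\sigma$, so every copy obeys (21) up to time $t$. By convexity, (2) holds at time $t$. Each $d(i)$ enters $N$ of the averaged copies, so convexity also gives
\[
\|y_1\|_{t+1}^2\le\frac1N\sum_k\gamma^2\sum_{i=k}^{\min\{t,k+N\}-1}\|d(i)\|^2=\gamma^2\|d\|_t^2.\tag{22}
\]
The vector $\zeta(i)$ is the state that copy $i-N$ would reach after $N+1$ steps if $d(i)$ were zero. By (a) and (21), for $i\le t$,
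\[
\|\zeta(i)\|^2\le c^2\gamma^2\sum_{l=i-N}^{i-1}\|d(l)\|^2.
\]
Summing gives $\|\zeta\|_{t+1}\le c\gamma\sqrt N\,\|d\|_t$. Together with (a) and (22), this yields $\|d\|_{t+1}\le\|w\|_{t+1}+\varepsilon\|d\|_t$, which completes the induction.

Now (22) gives (3) at level $\gamma/(1-\varepsilon)$. By (a), the state is square summable and tends to zero. $\blacksquare$

{\bf Remark 3.} For noise-free data that determine the plant, $\delta=0$, and a horizon $N\ge(c\gamma/\varepsilon)^2$ gives any prescribed margin $\varepsilon\in(0,1)$. The systems of Theorem 1 satisfy (a) with $c=1$, so no terminating test has margin zero. We make no claim that the test is efficient.

\section{Example}

A scalar plant shows that the improvement allowed by Theorem 2 can be unbounded. Let
\[
x(t+1)=-2x(t)+u(t)+w(t),\qquad y_1=(x,u),\qquad u(t)\le1,
\]
with data $\mathcal D_\delta$ and $0<\delta\le1/14$. Every stabilizing gain $K$ exceeds $1$, and $w(0)=\sqrt\sigma$ gives $u(1)=K\sqrt\sigma$. By Theorem 1 of \cite{LKC}, the LMI problem there is infeasible for all $\sigma\ge1$. The moving-horizon scheme of \cite{LKC} therefore cannot start.

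Now take $u=\min\{0,2x\}$, which always satisfies the constraint. The closed loop is $x(t+1)=-2\max\{x(t),0\}+w(t)$, so $\max\{x(t+1),0\}\le|w(t)|$. The gain from $w$ to $x$ is thus at most $3$, and the gain to $y_1$ is at most $3\sqrt5<7$. The small-gain argument in the proof of Theorem 1 shows that $(\sigma,14)$ is achievable for every $\sigma$.

Consequently, $N$-step policies exist for the nominal model with $\gamma=14$ and all $\sigma$ and $N$. For $\delta\le1/56$ and $N=56^2$ we have $\varepsilon\le1/2$, so Theorem 2 certifies level $28$ for every forecast.

\section{Conclusions}

We determined how far the sufficient conditions of \cite{LKC} can be moved toward necessity. When the performance output weights all states and inputs, a finite test leaves only a margin set by its horizon and the data error. Removing the margin is impossible for any algorithm on noise-free data, and for any polynomial condition on strict noisy data. Our construction uses asymmetric limits, and the undecidability statement uses noise-free data. Whether undecidability persists for symmetric limits, or for a given strict data set, remains open.

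\end{document}
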